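# Logarithmically Many Slices for Point Clouds and Applications in Permutation-Invariant Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting $n$ points in $\mathbb R^d$ onto $D$ directions and sorting each projection gives a permutation-invariant embedding. It is used in learning on sets and graphs and underlies the sliced Wasserstein distance. However, the number of directions needed for its injectivity has remained open, with known bounds of order $d\log n$ from below and $dn$ from above. In this paper, we prove that almost every choice of $D>d\log_2(2n)$ directions gives an injective embedding. Since no choice of $D\le (d-1)\lfloor\log_2(2n)\rfloor$ directions does, this determines the optimal order for all $n$ and $d\ge2$, and the leading constant when both grow. In the plane, it shows that the number of points determined by $D$ discrete X-rays can be exponential in $D$, which improves the bound $2^{\Omega(D/\log D)}$ of Matoušek, Přívětivý and Škovroň. The proof degenerates the directions to the moment curve and then counts zeros of determinants of univariate polynomials. As applications, we find the optimal order of the number of slices for sliced distances and for the identification of Gaussian mixtures.

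## 1 Introduction

Networks acting on sets, point clouds or graphs need representations that do not depend on the order of their inputs. Sum pooling [23] can be made injective, but with the usual smooth features it is not bi-Lipschitz [1]. An alternative due to Balan, Haghani and Singh [2] projects the $n$ input points $x_i\in\mathbb R^d$ onto $D$ fixed directions and sorts each of the resulting lists. This embedding is bi-Lipschitz whenever it is injective, and sorting layers have been used to build stable graph networks [7]. The same one-dimensional slices appear in sliced Wasserstein distances [18] and in fast evaluations of maximum mean discrepancies (MMDs) [14, 19]. In all these methods, the cost is proportional to $D$.

It is therefore a basic question how many directions are needed to distinguish all clouds of $n$ points. The first sufficient number was $n!(d-1)+1$, see [2]. It was reduced to $2nd+1$ in [9], and to $n(d-1)+1$ by Dym, Wellershoff, Tsoukanis, Levy and Balan [10]. The latter authors also showed that more than $(d-1)\lfloor\log_2(2n)\rfloor$ directions are necessary and left the gap open. The difficulty is that the same directions must work for all clouds. For a single cloud fixed in advance, $d+1$ random directions suffice [20].

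More is known in the plane, where the question belongs to discrete tomography. Matoušek, Přívětivý and Škovroň [15] proved that $D$ generic directions determine all sets of up to $2^{cD/\log D}$ points. They also showed that any $D$ directions fail for some sets of $O(1.81712^D)$ points. To our knowledge, it was not known whether the true growth is exponential. Whether bounds similar to the planar ones hold for $d>2$ is explicitly left open in [10].

In this paper, we settle both questions. The least number $D^*(n,d)$ of directions giving an injective embedding satisfies
$$
(d-1)\lfloor\log_2(2n)\rfloor+1\;\le\; D^*(n,d)\;\le\;\lfloor d\log_2(2n)\rfloor+1,
$$
and the new upper bound is achieved by almost all directions. It follows from an inequality for arbitrary nonempty finite sets $X\subset\mathbb R^d$. If $k_X(p)$ counts the directions of a generic system in which $p$ has the same projection as another point of $X$, then
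$$
\sum_{p\in X}2^{-k_X(p)/d}\ge1. \tag{1}
$$

Our argument has several predecessors. Encoding coinciding projections by a linear system and comparing ranks for generic and special directions goes back to [15]. There, the system is analyzed by extremal graph theory, which causes the logarithmic loss. We work with a module of vector polynomials instead, using shifted reduced bases [3, 16] and a count of zeros of determinants as in the construction of subspace designs [13]. Inequality (1) is an analogue of a lemma of Paturi, Pudlák and Zane [17] on subsets of the Boolean cube. The auxiliary polynomials in Section 3 play the role of the message coordinates in lower bounds for two-query locally decodable codes [8, 12]. Transferring generic rank statements between Reed–Solomon codes and other polynomial codes is the subject of [6]. Related entropy inequalities for subspace-design codes appear in [5], but are not used here.

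Section 2 fixes the notation and recalls the known bounds. We then prove (1) in three steps: an abstract version for vector polynomials in Section 3, the moment curve in Section 4, and generic directions in Section 5. Section 6 contains the result on sorting embeddings, and Section 7 treats sliced distances and Gaussian mixtures. The proofs are collected in Appendix A.

## 2 Preliminaries

We write $[D]:=\{1,\dots,D\}$ and $A=(a_1,\dots,a_D)\in(\mathbb R^d)^D$. The *slice* $a_\#\sigma$ of a signed measure $\sigma$ on $\mathbb R^d$ is its pushforward under $x\mapsto\langle a,x\rangle$. The *sorting embedding* is
$$
\beta_A(x_1,\dots,x_n):=\Big(\operatorname{sort}\big(\langle a_j,x_1\rangle,\dots,\langle a_j,x_n\rangle\big)\Big)_{j\in[D]}\in\mathbb R^{n\times D}.
$$
We call it *injective* if it determines $(x_1,\dots,x_n)$ up to a permutation. Equivalently, every measure $\sum_{i=1}^n\delta_{x_i}$ is determined among such measures by its $D$ slices. Let $D^*(n,d)$ be the least $D$ for which $\beta_A$ is injective for some $A$. The known bounds read as follows.

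**Theorem 2.1** ([10], see [15] for $d=2$). *Let $d\ge2$ and $n\ge1$.*

i) *If $D\ge n(d-1)+1$ and any $d$ of the vectors $a_j$ are linearly independent, then $\beta_A$ is injective.*

ii) *If $D\le(d-1)\lfloor\log_2(2n)\rfloor$, then $\beta_A$ is not injective for any $A$.*

We record coinciding projections combinatorially. A *pattern* on a nonempty finite set $X$ is a tuple $E=(\sim_1,\dots,\sim_D)$ of equivalence relations on $X$. We set
$$
B_j:=\{p\in X:\ p\sim_j q\text{ for some }q\ne p\},\qquad k(p):=|\{j\in[D]:p\in B_j\}|,
$$
and call $k(p)$ the *collision number* of $p$.

On a finite set $X\subset\mathbb R^d$, the directions $A$ induce the pattern in which $p\sim_jq$ means $\langle a_j,p-q\rangle=0$. Its collision numbers are denoted by $k_X(p)$. An atom that is alone in its fiber cannot cancel in a slice. Hence every finitely supported signed measure $\sigma\neq0$ with support $X$ satisfies
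$$
(a_j)_\#\sigma=0\ \text{ for all }j\in[D]\quad\Longrightarrow\quad k_X(p)=D\ \text{ for all }p\in X. \tag{2}
$$

For a matrix $M$, let $M[P,Q]$ be the submatrix with rows in $P$ and columns in $Q$. The empty matrix has determinant $1$, and $\deg0:=-\infty$. We need one standard fact.

**Lemma 2.2.** *Let $M(t)$ be a square matrix over $\mathbb F[t]$, where $\mathbb F$ is a field, and let $\det M\ne0$. For distinct $t_1,\dots,t_D\in\mathbb F$, we have*
$$
\sum_{j=1}^D\dim\ker M(t_j)\le\deg\det M .
$$

## 3 Polynomials with Collision Constraints

In this section, we fix a field $\mathbb F$, distinct nodes $t_1,\dots,t_D\in\mathbb F$ and a pattern on $X$. Let $U_j\subseteq\mathbb F^X$ be the space of vectors that are constant on the classes of $\sim_j$. We consider the vector polynomials $f=(f_p)_{p\in X}$ in
$$
\mathcal R:=\{f\in\mathbb F[t]^X:\ f(t_j)\in U_j\text{ for all }j\in[D]\}.
$$
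This is an $\mathbb F[t]$-module containing the constant vector $\mathbf 1$. Products of vectors are taken componentwise, and each $U_j$ is closed under products.

For a *shift* $b\in\mathbb R^X$, we define
$$
\deg_bf:=\max_{p\in X}\,(\deg f_p+b_p).
$$
The next lemma is a version of the shifted weak Popov form [3, 16] for real shifts.

**Lemma 3.1.** *For every $b\in\mathbb R^X$, there are integers $\lambda_p\in\{0,\dots,D\}$, $p\in X$, and a matrix $M\in\mathbb F[t]^{X\times X}$ with columns $m^p\in\mathcal R$ such that the following holds with $P_\tau:=\{p\in X:\lambda_p+b_p\le\tau\}$.*

i) *We have $\deg_bm^p=\lambda_p+b_p$. Every $f\in\mathcal R$ with $\deg_bf\le\tau$ is an $\mathbb F[t]$-linear combination of the columns $m^p$, $p\in P_\tau$.*

ii) *For every $P\subseteq X$, the polynomial $\det M[P,P]$ is nonzero and has degree $\sum_{p\in P}\lambda_p$.*

iii) *The increasingly ordered list of the numbers $\lambda_p+b_p$ is determined by $b$ and depends continuously on $b$.*

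Without further assumptions, all collision numbers can equal $D$ even if $|X|=2$. The assumption that limits them is that each constraint can be violated on its own by a polynomial of low degree. We call $w^1,\dots,w^D\in\mathbb F[t]^X$ a *separating family of order $d$* if, for every $j\in[D]$,

- all entries of $w^j$ have degree at most $d-1$,
- $w^j(t_i)\in U_i$ for all $i\ne j$,
- $w^j_p(t_j)\ne w^j_q(t_j)$ whenever $p\sim_jq$ and $p\ne q$.

Multiplication by $(t-t_j)w^j$ then maps $\mathcal R$ into itself and raises $\deg_b$ by at most $d$. Comparing the degrees $\tau$ and $\tau+d$ gives our central estimate.

**Proposition 3.2.** *Suppose that there is a separating family of order $d$. Then, in the notation of Lemma 3.1, we have for all $b\in\mathbb R^X$ and $\tau\in\mathbb R$ that*
$$
\sum_{p\in P_\tau}k(p)\le\sum_{p\in P_\tau}\lambda_p+\sum_{p\in P_{\tau+d}}\lambda_p . \tag{3}
$$
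*Consequently, for all $z\in(0,1)$,*
$$
\sum_{p\in X}k(p)\,z^{(\lambda_p+b_p)/d}\le\Big(1+\frac1z\Big)\sum_{p\in X}\lambda_p\,z^{(\lambda_p+b_p)/d}. \tag{4}
$$

To see why this forces exponential size, take $b=0$ and suppose that $k(p)=D$ for all $p$. By (4), the function $h(z):=\sum_pz^{\lambda_p/d}$ satisfies $(1+z)h'(z)\ge\frac Dd\,h(z)$. Since $\mathbf 1\in\mathcal R$, some $\lambda_p$ vanishes, so that $h(0+)\ge1$. Integration gives $|X|=h(1)\ge2^{D/d}$.

In Section 5, we also need patterns whose collision numbers differ from point to point. They are handled by letting the shift vary with $z$.

**Theorem 3.3.** *If a pattern on $X$ has a separating family of order $d$, then*
$$
\sum_{p\in X}2^{-k(p)/d}\ge1 .
$$

Equality is possible for every $d$.

**Example 3.4.** Let $X=\{0,1\}^m$ and $D=dm$, and split $[D]$ into groups $J_1,\dots,J_m$ of size $d$. For $j\in J_l$, let $p\sim_jq$ if $p$ and $q$ agree outside the $l$-th coordinate. Then $w^j_p(t):=p_l\prod_{i\in J_l\setminus\{j\}}(t-t_i)$ is a separating family of order $d$, and the sum in Theorem 3.3 equals $2^m\cdot2^{-m}=1$.

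## 4 Slices from the Moment Curve

Let $\gamma(t):=(1,t,\dots,t^{d-1})$. If we identify a point $y$ with the polynomial $\langle\gamma(t),y\rangle$, then projection onto $\gamma(t_j)$ becomes evaluation at $t_j$. From now on, $t_1,\dots,t_D$ are indeterminates, and the points may depend on them.

In this setting, a separating family always exists. We replace $t_j$ by a new indeterminate in the coordinates of all points. This preserves the collisions at the other nodes and destroys all collisions at $t_j$.

**Proposition 4.1.** *Let $Y\subset\mathbb Q[t_1,\dots,t_D,t]$ be a nonempty finite set of polynomials of degree at most $d-1$ in $t$. Let $y\sim_jy'$ mean that $y-y'$ vanishes under the substitution $t=t_j$. Then the collision numbers $k_Y$ of this pattern satisfy*
$$
\sum_{y\in Y}2^{-k_Y(y)/d}\ge1 .
$$

## 5 Generic Slices

We now return to real directions. The linear independence assumed in Theorem 2.1 i) is not enough for a logarithmic bound.

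**Example 5.1.** Split the vertices of a regular $2n$-gon, $n\geq 2$, into its two alternating classes. There are $n$ axes through midpoints of opposite edges, and the reflection in each of them exchanges the classes. Hence the two classes have equal slices in $n$ pairwise independent directions.

The appropriate condition concerns all realizations of a pattern. For a pattern $E$ on $X$, a field $\mathbb K$ and $C=(c_1,\dots,c_D)\in(\mathbb K^d)^D$, let
$$
S_{\mathbb K}(E,C):=\big\{y\in(\mathbb K^d)^X:\ \langle c_j,y_p-y_q\rangle=0\text{ for all }j\in[D]\text{ and }p\sim_jq\big\},
$$
where $\langle\cdot,\cdot\rangle$ is the standard bilinear form. Set $\mathbb K_0:=\mathbb Q(t_1,\dots,t_D)$ and $\Gamma:=(\gamma(t_1),\dots,\gamma(t_D))$. We call $A\in(\mathbb R^d)^D$ *$N$-admissible* if
$$
\dim_{\mathbb R} S_{\mathbb R}(E,A)\le\dim_{\mathbb K_0} S_{\mathbb K_0}(E,\Gamma) \tag{5}
$$
for every pattern $E$ on at most $N$ points. It is *admissible* if this holds for all $N$.

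Almost all directions are admissible, even if they are restricted to an analytic family.

**Proposition 5.2.** *Let $\Theta\subseteq\mathbb R^\ell$ be open and connected, and let $\varphi\colon\Theta\to\mathbb R^d$ be real analytic with $\operatorname{span}\varphi(\Theta)=\mathbb R^d$. Then $(\varphi(\theta_1),\dots,\varphi(\theta_D))$ is admissible for Lebesgue almost every $(\theta_1,\dots,\theta_D)\in\Theta^D$. For fixed $N$, the parameters giving $N$-admissible directions form an open set.*

The choice $\varphi=\operatorname{id}$ covers independent Gaussian directions. Since (5) is unchanged by rescaling the $a_j$, it also covers independent uniform directions on the sphere.

When a point set is moved from the directions $A$ to the moment curve, some of its points may merge. The form of inequality (1) allows us to apply Proposition 4.1 to the merged set and to argue by induction inside each group of merged points.

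**Theorem 5.3.** *Let $A\in(\mathbb R^d)^D$ be $N$-admissible. Then every set $X\subset\mathbb R^d$ with $1\le|X|\le N$ satisfies*
$$
\sum_{p\in X}2^{-k_X(p)/d}\ge1 .
$$
*In particular, some point of $X$ collides in at most $d\log_2|X|$ directions.*

Together with (2), this gives the following uncertainty principle.

**Corollary 5.4.** *Let $A\in(\mathbb R^d)^D$ be $N$-admissible and $D>d\log_2N$. If a signed measure is supported on at most $N$ points and all its $D$ slices vanish, then it is zero.*

**Remark 5.5.** There are explicit admissible directions. Let $s_j$ be the exponential of the square root of the $j$-th prime. These numbers are algebraically independent by the Lindemann–Weierstrass theorem, so $a_j:=\gamma(s_j)$ gives equality in (5).

For fixed $N$, integers with polynomially many bits also suffice. Up to relabeling, there are at most $N^{ND+1}$ patterns on at most $N$ points. By the proof of Proposition 5.2, for each of them, (5) holds outside the zero set of a nonzero polynomial of degree at most $dN$ in the entries of $A$. By the Schwartz–Zippel lemma, independent uniform entries from $\{1,\dots,H\}$ are thus $N$-admissible with probability at least $1-dN^{ND+2}/H$.

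## 6 Sorting Embeddings

The difference of two clouds of $n$ points is a signed measure with at most $2n$ atoms. This leads to our main result.

**Theorem 6.1.** *Let $d\ge2$, $n\ge1$ and $D>d\log_2(2n)$. Then $\beta_A$ is injective for every $2n$-admissible $A$, and hence for all $A$ in an open subset of $(\mathbb R^d)^D$ of full measure. Consequently,*
$$
(d-1)\lfloor\log_2(2n)\rfloor+1\le D^*(n,d)\le\lfloor d\log_2(2n)\rfloor+1 .
$$
*The two bounds differ by a factor of at most $4$, and $D^*(n,d)=(1+o(1))\,d\log_2n$ as $\min\{n,d\}\to\infty$.*

The optimal output dimension $nD$ of the sorting embedding is therefore $\Theta(nd\log(2n))$, whereas the previous upper bound for general $d$ was $n^2(d-1)+n$.

By [2, Thm. 1.2], an injective $\beta_A$ is bi-Lipschitz with respect to the distance $\min_\pi\big(\sum_i\|x_i-x'_{\pi(i)}\|^2\big)^{1/2}$, where $\pi$ runs over all permutations. Thus Theorem 6.1 also gives the number of directions needed for a bi-Lipschitz sorting embedding. Table 1 compares the bounds.

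| $n$ | $d$ | necessary [10] | sufficient, Theorem 6.1 | sufficient [10] |
|---:|---:|---:|---:|---:|
| 1024 | 3 | 23 | 34 | 2049 |
| 1024 | 64 | 694 | 705 | 64513 |
| 128 | 784 | 6265 | 6273 | 100225 |

*Table 1: Numbers of directions for an injective sorting embedding.*

**Remark 6.2** (Discrete tomography). Following [15], let $F(D)$ be the largest $n$ such that some $D$ directions determine all planar sets of at most $n$ points from their discrete X-rays. Corollary 5.4 with $d=2$ applies to every $n<2^{D/2-1}$. Together with the upper bound of [15], we obtain
$$
2^{D/2-1}-1\le F(D)\le O(1.81712^D).
$$
Projections of higher rank are covered as well. If the pushforwards of a finitely supported signed measure $\sigma\ne0$ under $D$ generic linear maps $\mathbb R^d\to\mathbb R^r$ vanish, then so do its slices along their $rD$ rows. Hence $\sigma$ has at least $2^{rD/d}$ atoms.

## 7 Sliced Distances and Gaussian Mixtures

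### 7.1 Sliced Distances

Let $\Delta$ be a metric on the finitely supported probability measures on $\mathbb R$. In computations, its sliced version is replaced by the pseudometric
$$
\Delta_A(\mu,\nu):=\Big(\frac1D\sum_{j=1}^D\Delta\big((a_j)_\#\mu,(a_j)_\#\nu\big)^2\Big)^{1/2}.
$$
Let $\mathcal P^{(n)}$ be the set of probability measures on $\mathbb R^d$ supported on at most $n$ points, with arbitrary weights. Corollary 5.4 and Theorem 2.1 ii) directly give the following.

**Corollary 7.1.** *Let $d\ge2$. If $D>d\log_2(2n)$, then $\Delta_A$ is a metric on $\mathcal P^{(n)}$ for almost every $A$. If $D\le(d-1)\lfloor\log_2(2n)\rfloor$, then it is not a metric on $\mathcal P^{(n)}$ for any $A$.*

This applies to the sliced Wasserstein distance and to the sliced energy distance. It also applies to the smoothed distance kernels of Rux, Quellmalz and Steidl [19]. Their one-dimensional profile is $-|\cdot|*u$, where $u$ is an even, continuous, compactly supported probability density with $\hat u\ge0$. By [19, proof of Prop. 6.1], the squared MMD on the line is
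$$
\Delta(\mu,\nu)^2=\int_{\mathbb R}|\hat\mu(\omega)-\hat\nu(\omega)|^2\,\frac{\hat u(\omega)}{2\pi^2\omega^2}\,\mathrm d\omega .
$$
Since $\hat u$ is analytic with $\hat u(0)=1$, it is positive almost everywhere, and $\Delta$ is a metric.

### 7.2 Gaussian Mixtures

Fraiman, Moreno and Ransford [11] showed that Gaussian mixtures on $\mathbb R^d$ with at most $n$ components are determined by a fixed set of $O(nd^2)$ one-dimensional marginals. Applying Proposition 5.2 to the family $\varphi(\theta)=(\theta,\theta\theta^{\mathsf T})$ gives the optimal dependence on $n$.

**Corollary 7.2.** *Let $d\ge2$, and consider the mixtures of at most $n$ nondegenerate Gaussians on $\mathbb R^d$.*

i) *If $D>\frac{d(d+3)}2\log_2(2n)$, then for almost all directions $\theta_1,\dots,\theta_D$, any two such mixtures with the same $D$ slices coincide.*

ii) *If $D\le\big(\frac{d(d+1)}2-1\big)\lfloor\log_2(2n)\rfloor$, then for any $D$ directions, there are two distinct such mixtures with the same slices.*

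Thus the required number of marginals is $\big(\tfrac12+o(1)\big)d^2\log_2n$ as $\min\{n,d\}\to\infty$.

## 8 Conclusions

We showed that $\lfloor d\log_2(2n)\rfloor+1$ generic slices determine every measure on $\mathbb R^d$ with at most $n$ atoms among such measures. This matches the known lower bound for sorting embeddings up to an absolute constant, and asymptotically when $n$ and $d$ both grow.

For fixed $d$, the exact coefficient of $\log_2n$ remains undetermined between $d-1$ and $d$. Our argument concerns uniqueness only. It gives neither an estimate of the lower Lipschitz constant near the threshold nor an efficient reconstruction algorithm.

## A Proofs

### Proofs from Section 2

**Proof of Theorem 2.1 ii).** For completeness, we recall the construction from [10, 15]. Let $m:=\lfloor\log_2(2n)\rfloor$, and split the directions into $m$ groups of size at most $d-1$. Choose $v_l$ orthogonal to the $l$-th group with $\|v_l\|=2^l$. Then the sums $v_T:=\sum_{l\in T}v_l$, $T\subseteq[m]$, are distinct.

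The sums with $|T|$ even and those with $|T|$ odd form two disjoint sets of $2^{m-1}\le n$ points. For a direction in the $l$-th group, adding or removing $l$ is a bijection between these sets that preserves the projection. Adding the same $n-2^{m-1}$ points to both sets finishes the proof. ∎

**Proof of Lemma 2.2.** Let $\kappa_j:=\dim\ker M(t_j)$. After multiplying $M$ from the right by a suitable constant invertible matrix, $\kappa_j$ of its columns vanish at $t_j$. Hence $(t-t_j)^{\kappa_j}$ divides $\det M$. These factors are pairwise coprime. ∎

### Proofs from Section 3

**Proof of Lemma 3.1.** Fix a linear order on $X$, and let $e_p$ denote the unit vectors. We order the terms $t^re_p$, $r\ge0$, by their weight $r+b_p$ and break ties by the order on $X$. This order is total and is preserved under multiplication by $t$. Each term has only finitely many predecessors. The leading term of $f\ne0$ is the largest term occurring in $f$, and its weight is $\deg_bf$.

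The vector $\prod_j(t-t_j)\,e_p$ lies in $\mathcal R$ and has the leading term $t^De_p$. Let $\lambda_p\le D$ be the least $r$ such that $t^re_p$ is the leading term of an element of $\mathcal R$. Let $m^p$ be such an element with leading coefficient $1$.

i) By construction, $\deg_bm^p=\lambda_p+b_p$. Let $0\ne f\in\mathcal R$ with $\deg_bf\le\tau$ have the leading term $t^re_p$ with coefficient $c$. Then $r\ge\lambda_p$, so that $p\in P_\tau$. The vector $f-c\,t^{r-\lambda_p}m^p\in\mathcal R$ is zero or has a smaller leading term. Repeating this step, we reach zero after finitely many steps.

ii) The entry $m^p_q$ in row $q$ and column $p$ satisfies
$$
\deg m^p_q\le\lambda_p+b_p-b_q .
$$
Equality holds for $q=p$, and the inequality is strict for $q>p$. Every permutation $\pi\ne\operatorname{id}$ of $P$ has an index $p$ with $\pi(p)>p$. The shifts cancel when we sum over $p\in P$, so the product $\prod_{p\in P}m^p_{\pi(p)}$ has degree less than $\sum_{p\in P}\lambda_p$. The diagonal product has exactly this degree, and the claim follows from the Leibniz formula.

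iii) By ii), the columns of $M$ are linearly independent over $\mathbb F(t)$. Together with i), this gives
$$
|P_\tau|=\dim\operatorname{span}_{\mathbb F(t)}\{f\in\mathcal R:\deg_bf\le\tau\}=:\rho_b(\tau).
$$
The right-hand side does not depend on our choices, and it determines the ordered list. If $\|b-b'\|_\infty\le\delta$, then $\rho_b(\tau)\le\rho_{b'}(\tau+\delta)$ and $\rho_{b'}(\tau)\le\rho_b(\tau+\delta)$ for all $\tau$. Hence the ordered lists for $b$ and $b'$ differ by at most $\delta$ in each entry. ∎

**Proof of Proposition 3.2.** Write $P:=P_\tau$ and $Q:=P_{\tau+d}$. For $T\subseteq X$, set $\kappa_j(T):=\dim\ker M[T,T](t_j)$. We claim that
$$
|P\cap B_j|\le\kappa_j(P)+\kappa_j(Q)\qquad\text{for all }j\in[D]. \tag{6}
$$

Fix $j$. For a constant vector $v\in\mathbb F^P$, let $f^v:=M[X,P]\,v$. Then $f^v\in\mathcal R$ and $\deg_bf^v\le\tau$. The vector $(t-t_j)w^jf^v$ vanishes at $t_j$, and its value at $t_i$, $i\ne j$, is a multiple of a product of two elements of $U_i$. Thus it lies in $\mathcal R$, and its shifted degree is at most $\tau+d$. By Lemma 3.1 i) and ii), there is a unique $g^v\in\mathbb F[t]^Q$ with
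$$
(t-t_j)\,w^jf^v=M[X,Q]\,g^v . \tag{7}
$$
By uniqueness, the map $\Lambda\colon\mathbb F^P\to\mathbb F^Q$, $v\mapsto g^v(t_j)$, is linear. Evaluating (7) at $t_j$ shows that its range lies in $\ker M[Q,Q](t_j)$. Therefore
$$
\operatorname{rank}\Lambda\le\kappa_j(Q).
$$

Now suppose that $\Lambda v=0$. Then $t-t_j$ divides $g^v$, and dividing (7) by $t-t_j$ yields $w^jf^v\in\mathcal R$. Let $p\in B_j$, and choose $q\ne p$ with $q\sim_jp$. Since both $f^v$ and $w^jf^v$ lie in $\mathcal R$, we have
$$
f^v_p(t_j)=f^v_q(t_j)\qquad\text{and}\qquad w^j_p(t_j)f^v_p(t_j)=w^j_q(t_j)f^v_q(t_j).
$$
As $w^j_p(t_j)\ne w^j_q(t_j)$, it follows that $f^v_p(t_j)=0$. We have shown that $\ker\Lambda\subseteq\ker M[P\cap B_j,P](t_j)$, and hence
$$
\operatorname{rank}M[P\cap B_j,P](t_j)\le\operatorname{rank}\Lambda\le\kappa_j(Q).
$$
The matrix on the left arises by deleting $|P\setminus B_j|$ rows from $M[P,P](t_j)$, which has rank $|P|-\kappa_j(P)$. Its rank is therefore at least $|P\cap B_j|-\kappa_j(P)$. This proves (6).

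We sum (6) over $j$. The left-hand side becomes $\sum_{p\in P}k(p)$. By Lemma 2.2 and Lemma 3.1 ii), we have $\sum_j\kappa_j(T)\le\sum_{p\in T}\lambda_p$ for $T\in\{P,Q\}$. This gives (3).

Finally, put $\eta_p:=\lambda_p+b_p$. Then (3) reads
$$
\sum_{p\in X}k(p)\,1_{\{\tau\ge\eta_p\}}\le\sum_{p\in X}\lambda_p\big(1_{\{\tau\ge\eta_p\}}+1_{\{\tau\ge\eta_p-d\}}\big).
$$
We multiply by $z^{\tau/d}$ and integrate over $\tau\in\mathbb R$. Since $\int_\eta^\infty z^{\tau/d}\,\mathrm d\tau=\frac d{\ln(1/z)}\,z^{\eta/d}$, we obtain (4). ∎

**Proof of Theorem 3.3.** For $z\in(0,1)$, we choose the shift
$$
b_p(z):=k(p)\,\frac{\ln(1+z)}{\ln(1/z)},\qquad\text{so that}\qquad z^{b_p(z)}=(1+z)^{-k(p)} .
$$
Let $\lambda(z)\in\{0,\dots,D\}^X$ be given by Lemma 3.1 for this shift. For each fixed $\lambda\in\{0,\dots,D\}^X$, define the real analytic function
$$
\Phi_\lambda(z):=\sum_{p\in X}z^{\lambda_p/d}(1+z)^{-k(p)/d},\qquad z\in(0,1),
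$$
and set
$$
\Phi(z):=\Phi_{\lambda(z)}(z)=\sum_{p\in X}z^{(\lambda_p(z)+b_p(z))/d}.
$$
By Lemma 3.1 iii), the function $\Phi$ is continuous. For fixed $\lambda$, differentiation gives
$$
\Phi_\lambda'(z)=\frac1{d\,(1+z)}\sum_{p\in X}z^{(\lambda_p+b_p(z))/d}\Big(\Big(1+\frac1z\Big)\lambda_p-k(p)\Big).
$$
By (4), this derivative is nonnegative at every $z$ with $\lambda(z)=\lambda$.

Next, we show that $\Phi$ is nondecreasing. There are finitely many functions $\Phi_\lambda$. Let $Z\subset(0,1)$ be the set of points at which two of them agree without being identical. By analyticity, $Z$ is finite in each compact subinterval of $(0,1)$.

On a component $I$ of $(0,1)\setminus Z$, the graphs of the distinct functions $\Phi_\lambda$ are disjoint. Since $\Phi$ is continuous, it coincides on $I$ with one of them. For every $z\in I$, this function is $\Phi_{\lambda(z)}$, so that $\Phi'(z)\ge0$. By continuity, $\Phi$ is nondecreasing on all of $(0,1)$.

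It remains to compare the two ends of the interval. Applying Lemma 3.1 i) to $\mathbf 1\in\mathcal R$ gives $\min_p\big(\lambda_p(z)+b_p(z)\big)\le\max_pb_p(z)$, and thus $\Phi(z)\ge(1+z)^{-D/d}$. Since all $\lambda_p$ are nonnegative, we obtain for $0<z<z'<1$ that
$$
(1+z)^{-D/d}\le\Phi(z)\le\Phi(z')\le\sum_{p\in X}(1+z')^{-k(p)/d}.
$$
The assertion follows as $z\to0$ and $z'\to1$. ∎

### Proofs from Section 4

**Proof of Proposition 4.1.** Let $s$ be a further indeterminate and $\mathbb F:=\mathbb Q(t_1,\dots,t_D,s)$. The nodes $t_1,\dots,t_D$ are distinct elements of $\mathbb F$. For $j\in[D]$ and $y\in Y$, we define
$$
w^j_y(t):=y(t_1,\dots,t_{j-1},s,t_{j+1},\dots,t_D,t)\in\mathbb F[t].
$$
These polynomials have degree at most $d-1$.

Let $i\ne j$ and $y\sim_iy'$. Then $t-t_i$ divides $y-y'$ in $\mathbb Q[t_1,\dots,t_D,t]$. This remains true after replacing $t_j$ by $s$, so that $w^j_y(t_i)=w^j_{y'}(t_i)$.

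Finally,
$$
w^j_y(t_j)=y(t_1,\dots,t_{j-1},s,t_{j+1},\dots,t_D,t_j)
$$
arises from $y$ by a one-to-one renaming of the variables. Hence $y\mapsto w^j_y(t_j)$ is injective on $Y$. Thus $w^1,\dots,w^D$ is a separating family of order $d$, and Theorem 3.3 applies. ∎

### Proofs from Section 5

**Proof of Proposition 5.2.** Fix a pattern $E$. The space $S_{\mathbb K}(E,C)$ is the kernel of a matrix $L(C)$ with $d|X|$ columns whose entries are integer linear forms in the entries of $C$. Let $\rho$ be the rank of $L(\Gamma)$ over $\mathbb K_0$. Then (5) means $\operatorname{rank}L(A)\ge\rho$, which is an open condition.

Up to relabeling, there are finitely many patterns of each size. This proves the openness for fixed $N$, and it remains to show that
$$
\operatorname{rank}L\big(\varphi(\theta_1),\dots,\varphi(\theta_D)\big)\ge\rho \tag{8}
$$
almost everywhere. The minors of this matrix are real analytic on the connected set $\Theta^D$. A nonzero real analytic function vanishes only on a null set, so it suffices to prove (8) at one point.

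Choose an open box in $\Theta$ and a real analytic map $\chi$ from $\mathbb R^\ell$ onto this box, for instance a rescaled $\tanh$ in each coordinate. By the identity theorem, the image of the box under $\varphi$ still spans $\mathbb R^d$. Hence there are $\xi_1,\dots,\xi_d\in\mathbb R^\ell$ such that the vectors $\varphi(\chi(\xi_i))$ form a basis. Let $c\colon\mathbb R\to\mathbb R^\ell$ be a polynomial curve through all $\xi_i$, and set $\psi:=\varphi\circ\chi\circ c$.

The coordinates of $\psi$ are linearly independent real analytic functions. Their Wronskian is therefore nonzero at some $s_0\in\mathbb R$, see, e.g., [4]. Let $G$ be the invertible matrix that maps the vectors $\psi^{(i)}(s_0)/i!$, $i=0,\dots,d-1$, to the standard basis. Taylor's theorem gives $G\psi(s_0+s)=\gamma(s)+O(|s|^d)$ as $s\to0$. With $G_\varepsilon:=\operatorname{diag}(1,\varepsilon^{-1},\dots,\varepsilon^{1-d})\,G$, it follows that
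$$
\lim_{\varepsilon\to0}G_\varepsilon\,\psi(s_0+\varepsilon s)=\gamma(s)\qquad\text{for every }s\in\mathbb R .
$$

A nonzero minor of $L(\Gamma)$ of size $\rho$ is a polynomial in $t_1,\dots,t_D$. Choose real numbers $s_1,\dots,s_D$ at which it does not vanish. For small $\varepsilon>0$, the matrix $L$ belonging to the vectors $G_\varepsilon\psi(s_0+\varepsilon s_j)$, $j\in[D]$, then has rank at least $\rho$.

Applying the same invertible matrix to all directions does not change the dimension of the kernel, because $\langle G_\varepsilon a,y\rangle=\langle a,G_\varepsilon^{\mathsf T}y\rangle$. Therefore (8) holds for $\theta_j:=\chi(c(s_0+\varepsilon s_j))$. ∎

**Proof of Theorem 5.3.** We use induction on $|X|$. For $|X|=1$, the sum equals $1$.

Let $2\le|X|\le N$, and let $E$ be the pattern induced by $A$ on $X$. The space $S_{\mathbb R}(E,A)$ contains the $d$-dimensional space of constant maps and the nonconstant map $p\mapsto p$. By (5), the space $S_{\mathbb K_0}(E,\Gamma)$ has dimension at least $d+1$. Hence it contains a nonconstant map $p\mapsto y_p$.

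We multiply all $y_p$ by a common denominator and identify $y_p$ with the polynomial $\langle\gamma(t),y_p\rangle\in\mathbb Q[t_1,\dots,t_D,t]$. The set $Y:=\{y_p:p\in X\}$ satisfies the assumptions of Proposition 4.1, and $p\sim_jq$ implies $y_p\sim_jy_q$. Since the map is not constant, the sets
$$
X_y:=\{p\in X:y_p=y\},\qquad y\in Y,
$$
are proper subsets of $X$, and they form a partition of $X$.

Suppose that $p\in X_y$ collides with $q\ne p$ in the direction $a_j$. If $q\in X_y$, then $j$ is counted by $k_{X_y}(p)$. Otherwise, $y_q\ne y$ and $y_q\sim_jy$, so that $j$ is counted by $k_Y(y)$. Thus
$$
k_X(p)\le k_Y(y)+k_{X_y}(p).
$$
The induction hypothesis for the sets $X_y$ and Proposition 4.1 now give
$$
\sum_{p\in X}2^{-k_X(p)/d}\ge\sum_{y\in Y}2^{-k_Y(y)/d}\sum_{p\in X_y}2^{-k_{X_y}(p)/d}\ge\sum_{y\in Y}2^{-k_Y(y)/d}\ge1 .
$$
The largest summand on the left is at least $1/|X|$, which is the second assertion. ∎

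**Proof of Corollary 5.4.** Suppose that the measure has a nonempty support $X$. By (2), all collision numbers equal $D$. Theorem 5.3 then yields $D\le d\log_2|X|\le d\log_2N$, a contradiction. ∎

### Proofs from Sections 6 and 7

**Proof of Theorem 6.1.** If $\beta_A(x_1,\dots,x_n)=\beta_A(x'_1,\dots,x'_n)$, then all $D$ slices of $\sum_i\delta_{x_i}-\sum_i\delta_{x'_i}$ vanish. By Corollary 5.4 with $N=2n$, this measure is zero, so the two tuples agree up to a permutation. By Proposition 5.2 with $\varphi=\operatorname{id}$, the $2n$-admissible directions form an open set of full measure.

The lower bound is Theorem 2.1 ii). The ratio of the two bounds is at most
$$
\frac d{d-1}\cdot\frac{\log_2(2n)}{\lfloor\log_2(2n)\rfloor},
$$
which is at most $4$ and tends to $1$ as $\min\{n,d\}\to\infty$. ∎

**Proof of Corollary 7.2.** We use that a finite Gaussian mixture determines its mixing measure, both on $\mathbb R$ [21] and on $\mathbb R^d$ [22]. Let $\operatorname{Sym}_d$ be the space of symmetric $d\times d$ matrices with the trace inner product.

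i) The space $V:=\mathbb R^d\times\operatorname{Sym}_d$ has dimension $d(d+3)/2$. For $\varphi(\theta):=(\theta,\theta\theta^{\mathsf T})$, we have
$$
\langle\varphi(\theta),(m,\Sigma)\rangle=\langle\theta,m\rangle+\theta^{\mathsf T}\Sigma\theta .
$$
This polynomial in $\theta$ vanishes identically only for $(m,\Sigma)=0$, so the range of $\varphi$ spans $V$. By Proposition 5.2, for almost all $\theta_1,\dots,\theta_D$, the vectors $\varphi(\theta_j)$ are admissible in $V$ and all $\theta_j$ are nonzero.

Let $\sigma$ be the difference of the mixing measures of two mixtures with equal slices. It has at most $2n$ atoms in $V$. By identifiability on $\mathbb R$, its pushforward under $(m,\Sigma)\mapsto(\langle\theta_j,m\rangle,\theta_j^{\mathsf T}\Sigma\theta_j)$ vanishes for every $j$. Adding the two coordinates, we obtain $\varphi(\theta_j)_\#\sigma=0$. Corollary 5.4, applied in $V$, gives $\sigma=0$.

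ii) We apply Theorem 2.1 ii) in $\operatorname{Sym}_d$ to the vectors $\theta_j\theta_j^{\mathsf T}$. This gives two different multisets $\{\Sigma_i\}_{i=1}^n$ and $\{\Sigma'_i\}_{i=1}^n$ such that the multisets $\{\theta_j^{\mathsf T}\Sigma_i\theta_j\}_{i}$ and $\{\theta_j^{\mathsf T}\Sigma'_i\theta_j\}_{i}$ agree for each $j$. For small $\varepsilon>0$, the mixtures
$$
\frac1n\sum_{i=1}^n\mathcal N(0,I+\varepsilon\Sigma_i)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\mathcal N(0,I+\varepsilon\Sigma'_i)
$$
have nondegenerate components and the same $D$ slices. They are distinct by identifiability on $\mathbb R^d$. ∎
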